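# U-Clip with Momentum: Exact Stability and the Loss of Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-Clip stores the clipped part of each gradient in a carry and releases it later. It was proposed as a wrapper for an arbitrary optimiser. We ask which optimisers still converge once they are wrapped. For a momentum method that gives weight $h_k\ge0$ to the input received $k$ steps ago, we find the exact threshold. If $L\sum_k(k+\frac12)h_k<1$, the method converges on every $L$-smooth objective that is bounded below, for every clip region. If the sum exceeds $1$, it fails on a one-dimensional quadratic. Past a second explicit threshold, Gaussian gradient noise makes the average regret grow linearly almost surely, even from a start at the optimum. We also show that no linear time-invariant method with fading memory, whatever the signs of its weights, is both accelerated and globally stable under norm U-Clip.

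## 1 Introduction

Gradient clipping projects a stochastic gradient onto a small set before passing it to an optimiser. We write $\operatorname{clip}(\cdot,\gamma)$ for projection onto $[-\gamma,\gamma]^d$ (coordinate clipping) or onto the Euclidean ball of radius $\gamma$ (norm clipping). Both introduce bias. To remove it on average, Elesedy and Hutter (2023) proposed U-Clip, which replaces the gradient $g_t$ by $u_t$, where

$$u_t=\operatorname{clip}(g_t+\Delta_t,\gamma),\qquad \Delta_{t+1}=g_t+\Delta_t-u_t,\qquad \Delta_1=0.\tag{1}$$

The vector $\Delta_t$ is the *carry*. The optimiser and its hyperparameters are left unchanged.

Their convergence theory covers SGD and assumes that $\gamma$ exceeds the true gradient along the whole run. Their experiments also use momentum and Adam, and they report that the carry can slow or destabilise training with large batches. This raises the question of which optimisers can safely be placed behind a carry.

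**Main Idea.** Consider an optimiser that is linear in its inputs:

$$x_{t+1}=x_t-\sum_{k\ge0}h_ku_{t-k},\qquad u_t=0\ \text{ for }t\le0.\tag{2}$$

Gradient descent, heavy ball and Nesterov's method with constant parameters all have this form. Two numbers will matter, the *total step* and the *lag*:

$$s=\sum_{k\ge0}h_k,\qquad \tau=\sum_{k\ge0}kh_k .$$

A large carry makes the iterate overshoot the minimum and swing back. Such a swing has an energy, made up of the objective value and the size of the carry. On $f(x)=\lambda x^2/2$, each step in the middle of a long swing changes this energy by about

$$s\gamma^2\big(\lambda(\tau+s/2)-1\big).$$

The negative term comes from releasing the carry. The positive term comes from evaluating the gradient at a point that trails the motion. We show that the sign of this expression decides global stability.

**Summary.** We prove that $L(\tau+s/2)=1$ is the stability threshold for every method with non-negative weights (Theorems 2.1 and 2.2). For heavy ball with momentum $0.9$, the carry reduces the admissible learning rate on quadratics by a factor of $361$, regardless of $\gamma$. When $\lambda(\tau-s/2)>1$, failure becomes typical (Theorem 2.3). Finally, retuning or redesigning the weights cannot recover acceleration (Theorem 2.4). This paper is theoretical and contains no experiments.

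### 1.1 Motivation: A Harmful Carry

**Example 1.1.** Let $f(x)=x^2/2$, add independent standard Gaussian noise to the gradients, and start at the optimum. Run heavy ball, $h_k=\eta\beta^k$, with $\beta=0.9$ and $\eta=0.02$. Write $R_T=\frac1T\sum_{t\le T}f(x_t)$.

Without clipping, this is a stable linear recursion for all $0<\eta<3.8$, so $\mathbb E[R_T]$ is bounded. With ordinary clipping, $\mathbb E[R_T]$ is also bounded (Remark 2.5). With U-Clip, Theorem 2.3 gives

$$\liminf_{T\to\infty}R_T/T\ge0.023\,\gamma^2\quad\text{almost surely, for every }\gamma>0.$$

A large clip region may postpone the failure for a very long time, but cannot prevent it. This does not contradict the bounds of Elesedy and Hutter, since the run eventually leaves the region where the true gradient is below $\gamma$.

### 1.2 Related Work

Recursion (1) is error feedback (Seide et al., 2014) applied to clipping. The usual theory of error feedback requires a contractive compressor (Karimireddy et al., 2019), and in that setting acceleration is possible (Qian et al., 2021). Clipping is not contractive in this sense. Other bias-correction schemes for clipping include Clip21 (Khirirat et al., 2023), its momentum version (Islamov et al., 2025) and DiceSGD (Zhang et al., 2024). These use different recursions and come with sufficient conditions for convergence. Clipped momentum without a carry is studied by Zhang et al. (2020) and Mai and Johansson (2021). We know of no earlier exact threshold, or obstruction to acceleration, for (1).

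In control theory, the map from the partial sums of $g_t$ to those of $u_t$ is a rate limiter, a familiar cause of oscillation. Our proof of Theorem 2.1 is an energy argument of Popov type (see Coughlan and Logemann, 2009). Similar energies appear in Hamiltonian descent (Maddison et al., 2018), and the shifted iterate we use is standard for heavy ball (Ghadimi et al., 2015). Such arguments give sufficient conditions. Our contribution is to show that the resulting constant is exact for all non-negative weights.

Heavy ball can cycle on non-quadratic convex objectives (Lessard et al., 2016). Goujaud et al. (2023) use planar cycles to show that it is not accelerated on that class. Lessard and Seiler (2020) rule out acceleration for general sector-bounded gradients. Our obstruction occurs on quadratics and includes Nesterov's method. Its proof borrows two ideas. One is harmonic balance (Gelb and Vander Velde, 1968), which becomes exact for norm clipping in the plane. The other is the conformal map from the gain margin problem (Tannenbaum, 1980), applied to optimisation by Ugrinovskii et al. (2023) and Wu et al. (2024).

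## 2 Theory

**General Assumptions and Notation.** A *linear optimiser* is a rule (2) whose real weights decay geometrically and satisfy $s>0$. It is a *momentum method* if all its weights are non-negative. The clip region $\gamma>0$ is constant, and $g_t=\nabla f(x_t)+\xi_t$. Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The average regret is $R_T=\frac1T\sum_{t\le T}(f(x_t)-\inf f)$.

Let $0<\mu<L$ and $\kappa=L/\mu$. An optimiser *has rate* $\rho\in(0,1)$ on $[\mu,L]$ if, with no clipping or noise, its iterates on $\lambda x^2/2$ satisfy $\limsup_t|x_t|^{1/t}\le\rho$ for every $\lambda\in[\mu,L]$. Gradient descent attains $1-\rho\sim2/\kappa$, and accelerated methods attain $1-\rho\asymp\kappa^{-1/2}$. The wrapped method cannot have a better rate, since the clip is never active on runs that start close enough to the optimum.

### 2.1 Stability Results

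We state the main results first. The proofs are in Section 6.

**Theorem 2.1 (Convergence).** *Let $f$ be $L$-smooth and bounded below. Consider a momentum method with*

$$\epsilon:=1-L(\tau+s/2)>0.$$

*For coordinate or norm U-Clip, any $\gamma$ and any sequence of errors,*

$$\sum_{t=1}^T\min\{\|\nabla f(x_t)\|,\gamma\}^2\le\frac{8\,(f(x_1)-\inf f)}{s\epsilon}+\frac6{\epsilon^2}\sum_{t=1}^T\|\xi_t\|^2 .$$

*If $\sum_t\|\xi_t\|^2<\infty$, then $\nabla f(x_t)\to0$ and the carry is eventually zero.*

This needs no convexity and no relation between $\gamma$ and the gradients. The next two results show that its condition is sharp. They hold in one dimension, where the two kinds of clipping agree.

**Theorem 2.2 (Oscillation).** *Let $f(x)=\lambda x^2/2$ on $\mathbb R$ with $\lambda>0$, and let $\xi_t=0$. Consider a linear optimiser with*

$$\lambda(\tau-s/2)<1<\lambda(\tau+s/2).$$

*For every $\gamma$ and every sufficiently large integer $n$, there is a start $x_1$ such that, for all $j\ge0$,*

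$$\Delta_{jn+1}=0\qquad\text{and}\qquad\big|(-1)^jx_{jn+1}-s\gamma n/2\big|\le C\gamma.$$

*Here $C$ depends only on $\lambda$ and the weights.*

If $L(\tau+s/2)>1$, this applies to any $\lambda<L$ just above $(\tau+s/2)^{-1}$. On these runs the cumulative bias returns to zero every $n$ steps, so the updates are unbiased on average. The oscillation can nevertheless be arbitrarily large.

The starts in Theorem 2.2 are specially chosen. Beyond the second threshold, no such choice is needed.

**Theorem 2.3 (Divergence).** *Let $f(x)=\lambda x^2/2$ on $\mathbb R$ with $\lambda>0$. Consider a linear optimiser with*

$$\delta:=\lambda(\tau-s/2)-1>0.$$

*Let the $\xi_t$ be i.i.d. with mean zero and a finite $p$-th moment for some $p>1$. Fix $\gamma$ and define the event*

$$\mathcal D=\Big\{\liminf_{T\to\infty}R_T/T\ge s\delta\gamma^2/6\Big\}.$$

1. *$\mathbb P(\mathcal D)\to1$ as $|x_1|\to\infty$. In particular, without noise, $\mathcal D$ holds for every sufficiently distant start.*
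2. *If the noise has unbounded support, then $\mathbb P(\mathcal D)=1$ for every start.*

One could hope to satisfy the stability condition and still accelerate, perhaps by using negative weights to cancel the lag. The next theorem excludes this.

**Theorem 2.4 (No acceleration).**

1. *Consider the momentum methods for which noiseless U-Clip converges to the minimiser of $\lambda x^2/2$ from every start, for all $\lambda\in[\mu,L]$. As $\kappa\to\infty$, the infimum of their rates on $[\mu,L]$ is $1-(2+o(1))/\kappa$.*
2. *Suppose a linear optimiser, with weights of any sign, has rate $\rho<\exp(-8/(\kappa-1))$ on $[\mu,L]$. Let $f(x)=L\|x\|^2/2$ on $\mathbb R^2$. For every $\gamma$, there are a start and a geometrically decaying error sequence for which norm U-Clip satisfies $\lim_t\|\nabla f(x_t)\|\ge\gamma$. If only finitely many weights are non-zero, finitely many errors suffice.*

By part 1, momentum does not even improve the leading constant of gradient descent. The errors in part 2 serve only to load the carry and the optimiser's memory. The unclipped method converges geometrically under the same errors.

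**Remark 2.5 (Clipping without a carry).** In the setting of Theorem 2.3, take instead $u_t=\operatorname{clip}(g_t,\gamma)$. The shifted iterate $z_t$ in (3) below stays within a bounded distance of $x_t$. Also, $\mathbb E[\operatorname{clip}(\lambda x+\xi_1,\gamma)]\to\pm\gamma$ as $x\to\pm\infty$. Taylor expansion therefore gives

$$\mathbb E|z_{t+1}|^3\le\mathbb E|z_t|^3-s\gamma\,\mathbb E[z_t^2]+C$$

for a constant $C$. Summing shows that $\mathbb E[R_T]$ is bounded. So the divergence is caused by the carry.

### 2.2 Energy Balance

Put $r_k=\sum_{j\ge k}h_j$, so that $r_0=s$ and $\sum_{k\ge1}r_k=\tau$. Let $e_t=\sum_{k\ge1}r_ku_{t-k}$. Since $e_{t+1}-e_t=su_t-\sum_{k\ge0}h_ku_{t-k}$, the *shifted iterate* $z_t=x_t-e_t$ satisfies

$$z_1=x_1,\qquad z_{t+1}=z_t-su_t.\tag{3}$$

Let $\phi$ be the support function of the clip region. Thus $\phi(\Delta)=\gamma\|\Delta\|_1$ for coordinate clipping and $\phi(\Delta)=\gamma\|\Delta\|$ for norm clipping.

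**Lemma 2.6 (Energy balance).** *Let $f$ be $L$-smooth and bounded below, and set $E_t=f(z_t)-\inf f+s\phi(\Delta_t)$. For any linear optimiser,*

$$\frac{E_{t+1}-E_t}{s}\le\Big(\frac{Ls}2-1\Big)\|u_t\|^2+L\|e_t\|\|u_t\|+\langle u_t,\xi_t\rangle .$$

*Proof.* The residual $\Delta_{t+1}$ is normal to the clip region at the projection $u_t$. Hence

$$\phi(\Delta_{t+1})=\langle u_t,\Delta_{t+1}\rangle\le\phi(\Delta_t)+\langle u_t,g_t\rangle-\|u_t\|^2.$$

Smoothness and (3) give

$$f(z_{t+1})\le f(z_t)-s\langle u_t,\nabla f(x_t)\rangle+sL\|e_t\|\|u_t\|+\tfrac12Ls^2\|u_t\|^2.$$

Add $s$ times the first inequality to the second. ∎

### 2.3 Step Size Bounds

Part 2 of Theorem 2.4 follows from two bounds on the total step. A fast method needs $Ls$ to be large, while stability under U-Clip forces $Ls\le4$.

**Proposition 2.7.** *If a linear optimiser has rate $\rho$ on $[\mu,L]$, then*

$$\log(1/\rho)\le \frac{2Ls}{\kappa-1}.$$

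**Proposition 2.8.** *If a linear optimiser has some rate $\rho<1$ on $[\mu,L]$ and $Ls>4$, then the conclusion of Theorem 2.4(2) holds.*

The idea for Proposition 2.8 is to look for updates that rotate at constant speed. On such a run, norm clipping multiplies its input by a constant, so the dynamics are linear. If no such run exists, a certain holomorphic function omits the negative real axis, and the Schwarz lemma bounds $Ls$.

## 3 Standard Optimisers

Let $m_t=\beta m_{t-1}+u_t$ with $m_0=0$. Heavy ball uses $x_{t+1}=x_t-\eta m_t$, and Nesterov's method uses $x_{t+1}=x_t-\eta(u_t+\beta m_t)$. Both have $s=\eta/(1-\beta)$. The table compares the classical stability limit for $\eta L$ on quadratics with the limit from Theorems 2.1 and 2.2.

| Optimiser | Lag $\tau$ | Limit without clipping | Limit with U-Clip | The two limits at $\beta=0.9$ |
|---|---|---|---|---|
| Gradient descent | $0$ | $2$ | $2$ | – |
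| Heavy ball | $\frac{\eta\beta}{(1-\beta)^2}$ | $2(1+\beta)$ | $\frac{2(1-\beta)^2}{1+\beta}$ | $3.8$ and $1/95$ |
| Nesterov | $\frac{\eta\beta^2}{(1-\beta)^2}$ | $\frac{2(1+\beta)}{1+2\beta}$ | $\frac{2(1-\beta)^2}{1-\beta+2\beta^2}$ | $19/14$ and $1/86$ |

For large momentum, the window between stability and divergence is narrow. At $\beta=0.9$, Theorem 2.3 applies once $\eta\lambda>1/85$ for heavy ball, and once $\eta\lambda>1/76$ for Nesterov's method.

The textbook tunings fail even on well-conditioned problems. Let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

- Polyak's tuning is $\beta=\theta^2$ and $\eta L=(1+\theta)^2$. It gives $L(\tau+s/2)=(\kappa+1)/4$, so it is stable for $\kappa<3$ and fails for $\kappa>3$.
- Nesterov's tuning is $\beta=\theta$ and $\eta L=1$. It is stable for $\kappa<4$ and fails for $\kappa>4$.

## 4 Conclusion

U-Clip preserves the full stable range of gradient descent, but it interacts with the optimiser's memory. A momentum method is safe when $L\sum_k(k+\frac12)h_k<1$, and this constant cannot be improved. Enlarging the clip region does not move the threshold. Under norm U-Clip, every globally stable linear optimiser needs a number of iterations at least proportional to the condition number.

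## 5 Suggestions for Future Work

- **Coordinate clipping with signed weights.** Part 2 of Theorem 2.4 uses rotational symmetry and transient errors. We do not know whether either can be removed.
- **The remaining parameter values.** We do not treat the boundary $L(\tau+s/2)=1$, or typical starts in the window of Theorem 2.2.
- **Adam.** If every update is $\pm\gamma$, Adam's second-moment estimate is constant and it behaves asymptotically like heavy ball. Our theorems do not cover Adam, since unclipped steps change that estimate.
- **Optimisers that react to the clip.** Resetting momentum when the clip is active leaves the class (2), but also changes the total weight given to each gradient. Can such a rule keep both acceleration and unbiasedness?

## 6 Omitted Proofs

### 6.1 Proof of Theorem 2.1

Let $S=\sum_{t\le T}\|u_t\|^2$. Since $r_k\ge0$, Cauchy–Schwarz gives

$$\sum_{t\le T}\|e_t\|\|u_t\|\le\sum_{k\ge1}r_k\sum_{t\le T}\|u_{t-k}\|\|u_t\|\le\tau S.$$

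Sum Lemma 2.6, using $E_{T+1}\ge0$ and $\langle u_t,\xi_t\rangle\le\frac\epsilon2\|u_t\|^2+\frac1{2\epsilon}\|\xi_t\|^2$. This yields

$$S\le\frac{2(f(x_1)-\inf f)}{s\epsilon}+\frac1{\epsilon^2}\sum_{t\le T}\|\xi_t\|^2.\tag{4}$$

For either clip, $\|u_t\|<\gamma$ implies $\Delta_{t+1}=0$. So if $\|u_{t-1}\|$ and $\|u_t\|$ are both below $\gamma$, then $g_t=u_t$. In every case, therefore,

$$\min\{\|g_t\|,\gamma\}^2\le\|u_{t-1}\|^2+\|u_t\|^2.$$

Also $\min\{\|\nabla f(x_t)\|,\gamma\}\le\min\{\|g_t\|,\gamma\}+\|\xi_t\|$. The sum in the theorem is thus at most $4S+2\sum_{t\le T}\|\xi_t\|^2$. The bound follows from (4) and $\epsilon\le1$.

For square-summable errors, the bound gives $\nabla f(x_t)\to0$. Inequality (4) gives $u_t\to0$, so the carry is eventually zero. ∎

### 6.2 Proof of Theorem 2.2

Rescale so that $\gamma=1$, and write $v_t=g_t+\Delta_t$ for the input to the clip. Define

$$b=\tau+\frac s2-\frac1\lambda,\qquad a=\frac12\min\{b,s-b\},\qquad B=2\lambda\sum_{k\ge1}k|r_k|.$$

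The hypothesis says that $0<b<s$, so $0<a\le s/4$. Take any $n$ with $\lambda a(n-1)>B+2$. Put $y_*=sn/2-b$ and $I=[y_*-a,y_*+a]$.

**One swing.** Suppose that $\Delta_{m+1}=0$ and $z_{m+1}=y\in I$. The earlier updates may be arbitrary in $[-1,1]$. Let $1\le i\le n$, and suppose that $u_{m+1}=\dots=u_{m+i-1}=1$. Then for $1\le l\le i$,

$$\big|x_{m+l}-\big(y-s(l-1)+\tau\big)\big|\le2\sum_{k\ge l}|r_k|.$$

Since $v_{m+i}=\lambda\sum_{l=1}^ix_{m+l}-(i-1)$, summing gives

$$\Big|v_{m+i}-1-\lambda i\Big(y-y_*+\frac s2(n-i)\Big)\Big|\le B.\tag{5}$$

For $i<n$, the inner bracket is at least $a(n-i)$, and $i(n-i)\ge n-1$. Hence $v_{m+i}>1$. By induction, the first $n-1$ updates of the swing equal $1$, and (5) also holds at $i=n$. It follows that

$$v_{m+n}>1\ \text{ if }y=y_*+a,\qquad v_{m+n}<-1\ \text{ if }y=y_*-a.\tag{6}$$

The next amplitude is $y'=-z_{m+n+1}=s(n-1+u_{m+n})-y$. Thus $y'-y_*=2b-s(1-u_{m+n})-(y-y_*)$, and

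$$y'>y_*+a\ \text{ if }u_{m+n}=1,\qquad y'<y_*-a\ \text{ if }u_{m+n}=-1.\tag{7}$$

The same statements hold with all signs reversed.

**Choosing the start.** Every quantity in the run is a continuous function of $x_1$. We use an elementary fact: if the continuous image of a compact interval contains a compact interval $K$, then some compact subinterval is mapped exactly onto $K$.

We construct nested compact intervals $I=J_0\supseteq J_1\supseteq\cdots$ of starts. On $J_j$, we require that $\Delta_{jn+1}=0$ and that $(-1)^jz_{jn+1}$ has image exactly $I$. This holds for $j=0$.

Given $J_j$, (6) shows that the image of $(-1)^jv_{(j+1)n}$ contains $[-1,1]$. Choose a compact subinterval $J'$ mapped exactly onto $[-1,1]$. On $J'$ the last step of the swing is not clipped. So $\Delta_{(j+1)n+1}=0$ there, and $u_{(j+1)n}$ takes both values $\pm1$. By (7), the image of $J'$ under $(-1)^{j+1}z_{(j+1)n+1}$ contains $I$. Choose $J_{j+1}\subseteq J'$ mapped exactly onto $I$.

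Any $x_1\in\bigcap_jJ_j$ has the stated properties, with $C=a+b+\sum_{k\ge1}|r_k|$. ∎

### 6.3 Proof of Theorem 2.3

Rescale so that $\gamma=1$, and assume without loss of generality that $p\le2$. Again let $v_t=g_t+\Delta_t$.

**Step 1: an energy with positive drift.** Define

$$q_t=\Delta_{t+1}+\lambda\sum_{k\ge0}\Big(\sum_{j>k}r_j\Big)u_{t-k},\qquad W_t=\frac{\lambda}{2s}z_t^2+u_tq_t.$$

The sum over $k$ is bounded by a constant, and its increment from $t-1$ to $t$ is $\tau u_t-e_t$. Therefore

$$q_t-q_{t-1}=\lambda z_t+(\lambda\tau-1)u_t+\xi_t.\tag{8}$$

Since $u_t\Delta_{t+1}=|\Delta_{t+1}|$, we also have

$$W_t=\frac\lambda{2s}z_t^2+|\Delta_{t+1}|+O(1),\tag{9}$$

where the constant depends only on $\lambda$ and the weights. From (3) and (8),

$$W_{t+1}-W_t=(\lambda\tau-1)u_tu_{t+1}-\frac{\lambda s}2u_t^2+(u_{t+1}-u_t)q_{t+1}+u_t\xi_{t+1}.$$

Call $t$ a *turn* unless $u_t=u_{t+1}\in\{-1,1\}$. If $t$ is not a turn, the first three terms sum to $\delta$. At a turn they are bounded below, because $(u_{t+1}-u_t)\Delta_{t+2}\ge0$ and $q_{t+1}-\Delta_{t+2}$ is bounded. So for a constant $C>0$,

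$$W_{t+1}-W_t\ge\delta-C\,\mathbf 1\{t\text{ is a turn}\}+u_t\xi_{t+1}.\tag{10}$$

**Step 2: turns are rare at high energy.** We claim that for all $N$ and $K$ there is a level $W_*$ with the following property. If $W_t\ge W_*$ and $|\xi_i|\le K$ for $t<i\le t+N$, then at most two of $t,\dots,t+N-1$ are turns.

For these $i$ we have $v_i-v_{i-1}=\lambda x_i+\xi_i-u_{i-1}$. Hence $|v_i-v_{i-1}-\lambda z_t|\le K'$, where $K'$ depends only on $N$, $K$, $\lambda$ and the weights.

If $\lambda|z_t|>K'+2$, then $v_t,\dots,v_{t+N}$ is monotone with steps larger than $2$. At most one term lies in $[-1,1]$, so there are at most two turns.

Otherwise, $|z_t|$ is bounded and the steps have size at most $2K'+2$. By (9), taking $W_*$ large forces $|v_t|\ge|\Delta_{t+1}|>1+N(2K'+2)$. Then there are no turns. This proves the claim.

**Step 3: escape.** Fix $0<\zeta<\delta/2$. Choose $N$, and then $K$, so that

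$$2C/N+CN\pi\le\zeta,\qquad\text{where }\pi=\mathbb P(|\xi_1|>K).$$

For $a>0$, let $t_0$ be the first time at which $W_t\ge W_*+CN+a$. Condition on $t_0<\infty$ and on the history up to $t_0$. The process

$$M_n=\sum_{i=t_0+1}^{t_0+n}\Big(u_{i-1}\xi_i-CN\big(\mathbf 1\{|\xi_i|>K\}-\pi\big)\Big)$$

is then a martingale.

Suppose that $W_i\ge W_*$ for $t_0\le i<t_0+n$. Split these times into blocks of length $N$ and a remainder. By Step 2, the number of turns among them is at most

$$N+\frac{2n}N+N\sum_{i=t_0+1}^{t_0+n}\mathbf 1\{|\xi_i|>K\}.$$

Summing (10) gives $W_{t_0+n}\ge W_*+a+(\delta-\zeta)n+M_n$. If $|M_n|<a+\zeta n$ for all $n$, induction therefore yields $W_{t_0+n}\ge W_*+(\delta-2\zeta)n$ for all $n$.

The inequality of von Bahr and Esseen (1965) states that, for $1\le p\le2$, the $p$-th absolute moment of a martingale started at zero is at most twice the sum of those of its increments. Thus $\mathbb E|M_n|^p\le C'n$, with $C'$ independent of $a$, $x_1$ and the history. Doob's inequality on dyadic blocks gives

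$$\mathbb P\big(\exists n\ge1:|M_n|\ge a+\zeta n\big)\le\sum_{j\ge0}\frac{C'2^{j+1}}{(a+\zeta2^j)^p}.$$

The right side tends to $0$ as $a\to\infty$, since $p>1$. Letting $a\to\infty$ and then $\zeta\to0$ shows that

$$\liminf_tW_t/t\ge\delta\quad\text{almost surely on }\{\sup_tW_t=\infty\}.\tag{11}$$

For any fixed $a$, (9) gives $t_0=1$ once $|x_1|$ is large. Hence $\mathbb P(\sup_tW_t=\infty)\to1$ as $|x_1|\to\infty$.

If $W_t$ is bounded above, then $z_t$ and $\Delta_t$ are bounded by (9). So $\xi_t=\Delta_{t+1}-\Delta_t+u_t-\lambda x_t$ is a bounded sequence. For noise with unbounded support, this has probability zero from every start.

**Step 4: from energy to regret.** Lemma 2.6 gives $E_{t+1}-E_t\le C''(1+|\xi_t|)$ for a constant $C''$. By the strong law of large numbers, $z_t=O(\sqrt t)$ and $q_t=O(t)$ almost surely. Equations (3) and (8) give

$$z_{t+1}q_t-z_tq_{t-1}=\tfrac32\lambda z_t^2-sW_t+z_t\big((\lambda\tau-1)u_t+\xi_t\big).$$

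Sum over $t\le T$. The left side and the last term on the right each contribute $O(T^{3/2})$. Since $f(x_t)=\lambda z_t^2/2+O(\sqrt t)$, we obtain

$$TR_T=\frac s3\sum_{t\le T}W_t+O(T^{3/2}).$$

By (11), $\mathcal D$ holds almost surely on $\{\sup_tW_t=\infty\}$. Both parts now follow from Step 3. ∎

### 6.4 Proof of Proposition 2.7

We use two standard forms of the Schwarz–Pick lemma. If $F$ is holomorphic with positive real part on $|w|<R$, then

$$|F'(w)|\le\frac{2R\operatorname{Re}F(w)}{R^2-|w|^2},\qquad\text{and}\qquad|F(w)|\le\frac{R+|w|}{R-|w|}\ \text{ if }F(0)=1.\tag{12}$$

Define

$$H(w)=\sum_{k\ge0}h_kw^k,\qquad D_\lambda(w)=1-w+\lambda wH(w).$$

These are holomorphic near the closed unit disc. Run the unclipped method on $\lambda x^2/2$ from $x_1=1$, and let $X_\lambda(w)=\sum_{t\ge0}x_{t+1}w^t$. Recursion (2) says that $X_\lambda D_\lambda=1$.

Put $R=1/\rho$. By the rate assumption, $X_\lambda$ is holomorphic on $|w|<R$ for all $\lambda\in[\mu,L]$. The identity $X_LD_L=1$ extends $H$ meromorphically to this disc. By analytic continuation, none of these $D_\lambda$ has a zero there.

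Let $\psi=D_\mu/D_L$. It is holomorphic on $|w|<R$, with value $\mu/L$ at any pole of $H$. It omits $(-\infty,0]$, since $\psi(w)=-y$ with $y\ge0$ would give $D_\lambda(w)=0$ for $\lambda=(\mu+yL)/(1+y)$. So $F=\sqrt\psi$ has positive real part. Direct calculation gives

$$\psi(1)=\frac1\kappa,\qquad\frac{\psi'(1)}{\psi(1)}=-\frac{\kappa-1}{Ls}.$$

The first bound in (12), at $w=1$, now yields

$$\frac{\kappa-1}{2Ls}\le\frac2{R-1/R}\le\frac1{\log R}.\qquad∎$$

### 6.5 Proof of Proposition 2.8

For $c\ge0$, let $\Phi_c(w)=D_L(w)+c(1-w)^2$.

**Finding a frequency.** We claim that some $\Phi_c$ vanishes on the unit circle. Suppose not. By Section 6.4, $\Phi_0=D_L$ has no zeros in the closed unit disc. By the argument principle and continuity in $c$, neither does any $\Phi_c$.

Then $D_L(w)/(1-w)^2$ omits $(-\infty,0]$ on the open unit disc, and it equals $1$ at $0$. Applying the second bound in (12) to its square root gives $|D_L(w)|\le(1+w)^2$ for $0<w<1$. Letting $w\to1$ gives $Ls\le4$, a contradiction.

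So $\Phi_c(\omega)=0$ for some $c\ge0$ and $|\omega|=1$. We have $\omega\ne1$ because $\Phi_c(1)=Ls$.

**Building the run.** Identify $\mathbb R^2$ with $\mathbb C$. For $t\ge1$, set

$$u_t=\gamma\omega^{-t},\qquad\tilde x_t=-\frac{\omega H(\omega)}{1-\omega}\,u_t.$$

The equation $\Phi_c(\omega)=0$ gives

$$L\tilde x_t=\big(1+c(1-\omega)\big)u_t=(1+c)u_t-cu_{t-1}\qquad(t\ge2).\tag{13}$$

Let $x_t$ follow (2) with these inputs. Since $\tilde x_{t+1}-\tilde x_t=-H(\omega)u_t$, the increments of $x_t-\tilde x_t$ have size at most $\gamma\sum_{k\ge t}|h_k|$. We can therefore choose $x_1$ so that $x_t-\tilde x_t\to0$ geometrically. If only finitely many weights are non-zero, this difference is eventually zero.

Take the errors

$$\xi_1=(1+c)u_1-Lx_1,\qquad\xi_t=L(\tilde x_t-x_t)\quad(t\ge2).$$

By (13) and induction, $g_t+\Delta_t=(1+c)u_t$. Norm clipping returns $u_t$ and leaves $\Delta_{t+1}=cu_t$. So this is a run of U-Clip from zero carry and empty memory. Finally,

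$$\|\nabla f(x_t)\|\to\gamma\,|1+c(1-\omega)|\ge\gamma,$$

because $\operatorname{Re}(1-\omega)\ge0$. ∎

### 6.6 Proof of Theorem 2.4

For part 2, Proposition 2.7 gives $Ls>4$, and Proposition 2.8 applies.

For part 1, gradient descent with $\eta=2/(L+\mu)$ belongs to the class by Theorem 2.1. Its rate is $(\kappa-1)/(\kappa+1)$. It remains to show that no method in the class is asymptotically faster.

Rescale so that $L=1$. Every method in the class has $\tau+s/2\le1$. Otherwise we could pick $\lambda\in[\mu,1]$ with $\lambda(\tau+s/2)>1$ and $\lambda(\tau-s/2)\ne1$. Theorem 2.2 or Theorem 2.3 would then give a noiseless run that does not converge.

Suppose that, for some $a>2$ and along a sequence $\kappa\to\infty$, methods in the class have rate $\rho=1-a/\kappa$. Proposition 2.7 gives $s\ge1$ for large $\kappa$. Passing to a subsequence, we may assume that $s\to s_0\in[1,2]$.

With $\psi$ as in Section 6.4 and $w=1+\zeta/\kappa$, define

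$$\Psi_\kappa(\zeta)=\kappa\,\psi(w)=\frac{wH(w)-\zeta}{wH(w)-\zeta/\kappa}.$$

Since $1+a/\kappa\le1/\rho$, these functions are holomorphic on $|\zeta|<a$. They omit $(-\infty,0]$ and equal $1$ at $0$. By (12), applied to their square roots, they are locally uniformly bounded.

For real $\zeta\in(-a,0)$, non-negativity of the weights gives

$$|H(w)-s|\le\tau(1-w)\le a/\kappa.$$

Hence $\Psi_\kappa(\zeta)\to1-\zeta/s_0$ on that interval. By Vitali's theorem, the convergence holds locally uniformly on $|\zeta|<a$. The limit has an isolated zero at $s_0<a$, while no $\Psi_\kappa$ vanishes. This contradicts Hurwitz's theorem. ∎
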